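# The Exact Price of Bi-Directional Compression in Stochastic Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A round of stochastic federated learning (FL) compresses twice: the clients' updates on the uplink, and their aggregate on the downlink. We determine the smallest variance with which many clients can obtain an unbiased estimate of their average update, for every pair of rates and over all encoders, federators and decoders. Let $a(R)=1-e^{-2R}$, and let the links carry $R_u$ and $R_d$ nats per parameter. With only private shared randomness, compression must inflate the second moment of the average by the factor $1/(a(R_u)a(R_d))$. With global shared randomness, the optimal factor is $1/F$, where $F=\max_{0<\beta\le1}\beta\,a(R_u/\beta)\,a(R_d/\beta)$. At equal rates $R$, the two factors coincide above $0.906$ bits per parameter. At low rates they scale as $R^{-2}$ and $R^{-1}$, and $\log_2(1/R)+O(1)$ global random bits are necessary and sufficient to attain the smaller order. We also show that $1/F$ is the optimal constant in the convergence rate on a quadratic model, among algorithms whose only state is the broadcast history.

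## 1 Introduction

In federated learning, clients send model updates to a federator, which returns their average (McMahan et al., 2017). When both links are constrained, the usual approach places an unbiased compressor on each. If their relative variances are $\omega_u$ and $\omega_d$, the gradient noise is multiplied by $(1+\omega_u)(1+\omega_d)$ (Philippenko & Dieuleveut, 2020). Below one bit per parameter, this product is much larger than either factor.

Stochastic FL replaces quantization by channel simulation. The receiver obtains a sample from a distribution chosen by the sender, and the cost is the KL-divergence to a common prior (Havasi et al., 2019; Isik et al., 2024). Egger et al. (2025) applied this principle to both links in BiCompFL. Their federator has two options. It can *reconstruct* the average and encode it again, which adds noise. With global shared randomness it can instead *relay* the clients' indices, which adds no noise but makes the downlink grow with the number of clients. They ask what the lack of global randomness costs, and note the difficulty of characterizing the trade-off between communication and convergence.

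Answering these questions requires a lower bound for all schemes. The obstacle is that the federator holds a sum of codewords, which may be far easier to compress than a generic vector. With one client it can be forwarded without loss. With a common lattice it is again a lattice point. For this reason, the known bounds for computing Gaussian sums through a relay meet only as the distortion vanishes (Cuff et al., 2009; Yang et al., 2017), whereas stochastic FL operates at very low rates.

We therefore ask: *What is the least noise that one uplink and one downlink transmission must add, and how does it depend on the randomness that the parties share?* We answer this question for a large number of clients.

### 1.1 Contributions

- We determine the optimal variance at **every rate pair**, both for private and for global shared randomness (Theorems 1 and 2). If the clients' encoders are independent, the two variance factors must multiply, whatever the federator computes.
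- With global randomness, the characterization is **uniform in the rates**. Neither index relaying nor structured codes improve on reconstruction over a common random subset of coordinates by more than a factor $1+o(1)$.
- We determine the value of **each bit of global randomness**, up to a factor of $8$. We also obtain the many-client distortion-rate function without the unbiasedness constraint (Corollary 1).
- We derive the **optimal convergence constant** on a quadratic model for algorithms in which all parties hold the same state (Theorem 3).

## 2 Preliminaries: Aggregation with Bi-Directional Compression

Logarithms are natural unless a base is shown, and lengths are measured in nats.

**Updates.** Client $i\in[n]$ holds $x_i\in\mathbb R^d$, and every client wants $\bar x=\frac1n\sum_i x_i$. The updates may be deterministic or have any joint distribution. We call them *admissible* if
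$$\mathbb E\|x_i\|^2\le d\quad\text{for all } i,\qquad \mathbb E\|\bar x\|^2\le d/n .$$
This is the normalization of independent gradient noise with unit variance per parameter.

**Schemes.** All parties see the global randomness $\Omega_0$. Client $i$ and the federator also share unlimited private randomness $\Omega_i$, and the federator may use further randomness of its own. These variables are independent of each other and of the updates. Each client sends one message to the federator, which then sends one message to each client. Messages are prefix-free given the randomness shared on their link. Client $j$ computes $\hat x_j$ from its downlink message, $x_j$, $\Omega_0$ and $\Omega_j$. All maps are arbitrary.

A scheme has *rates* $(R_u,R_d)$ and *variance* $\omega$ if the following holds for all admissible updates and all clients $j$. The expected uplink and downlink lengths are at most $dR_u$ and $dR_d$, and
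$$\mathbb E[\hat x_j\mid x_1,\dots,x_n]=\bar x,\qquad \mathbb E\|\hat x_j-\bar x\|^2\le \omega\, d/n .$$
Thus $1+\omega$ is the factor by which compression inflates the second moment $d/n$. A scheme has *$k$ seeds* if $\Omega_0$ is uniform on $k$ values. The case $k=1$ is private randomness, and includes every scheme built from independent compressors. We write $k=\infty$ when $\Omega_0$ is unrestricted.

**Channel Simulation.** We use an exact counterpart of minimal random coding (Harsha et al., 2010; for general alphabets, Li & El Gamal, 2018). For every prior $P$, there is a prefix-free code using shared randomness with which a sender holding any $Q$ delivers an exact sample from $Q$. With $D=\mathrm D_{\rm KL}(Q\Vert P)$ and an absolute constant $c_0$, its expected length is at most
$$D+2\log(1+D)+c_0 .\tag{1}$$

**Notation.** For $R_u,R_d>0$, put $a(R)=1-e^{-2R}$, $a_u=a(R_u)$, $a_d=a(R_d)$, $\bar a=\max\{a_u,a_d\}$, and
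$$f_\beta=\beta\,a(R_u/\beta)\,a(R_d/\beta),\qquad F=F(R_u,R_d)=\max_{0<\beta\le1}f_\beta .$$
Concavity of $a$ gives $F\le\min\{a_u,a_d\}$. From $1-e^{-t}\ge t/(1+t)$ and $2R\ge a(R)$ we get
$$f_\beta\ \ge\ \frac{\beta\,a_ua_d}{(a_u+\beta)(a_d+\beta)} .\tag{2}$$

## 3 Reconstruction on a Common Subset

The scheme that we prove optimal combines two known ingredients: Gaussian channel simulation, and a sparsity pattern common to all parties, as in Xie et al. (2020).

> **Algorithm 1** (parameter $\beta\in(0,1]$)
>
> Set $v_u=(e^{2R_u/\beta}-1)^{-1}$ and $v_d=(e^{2R_d/\beta}-1)^{-1}$.
>
> 1. From $\Omega_0$, all parties draw a set $\mathcal K\subseteq[d]$ that contains each coordinate with probability $\beta$.
> 2. Client $i$ conveys a sample $y_i\sim\mathcal N(x_{i,\mathcal K},v_uI)$ with prior $\mathcal N(0,(1+v_u)I)$.
> 3. The federator forms $s=\sum_i y_i/\sqrt{n(1+v_u)}$.
> 4. It conveys a sample $z\sim\mathcal N(s,v_dI)$ to each client with prior $\mathcal N(0,(1+v_d)I)$.
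> 5. The client outputs $\beta^{-1}\sqrt{(1+v_u)/n}\;z$ on $\mathcal K$, and zero elsewhere.

**Private Randomness.** For $\beta=1$, Step 1 needs no randomness, and Steps 2 and 4 use only the $\Omega_i$. This is the architecture of BiCompFL-PR with Gaussian posteriors.

**Global Randomness.** With $k$ seeds, any $\beta\in\{1/k,2/k,\dots,1\}$ is available: split the coordinates into $k$ groups, and let the seed select $\beta k$ cyclically consecutive groups. With unrestricted global randomness every $\beta$ is available, and Step 4 becomes a single broadcast.

**Choice of the Subset Size.** Let $\chi(R)=2R/(e^{2R}-1)$, a decreasing function. The derivative of $f_\beta$ in $\beta$ has the sign of $1-\chi(R_u/\beta)-\chi(R_d/\beta)$. Hence $\beta=1$ is best exactly when
$$\chi(R_u)+\chi(R_d)\le1 .\tag{3}$$
For $R_u=R_d=R$, this means $R\ge R^\star\approx0.628$ nats, or $0.906$ bits. Below $R^\star$, the best choice spends $R^\star$ on each retained coordinate, and $F\approx0.815R$.

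## 4 Numerical Illustration

The table evaluates the optimal factor $1+\omega$ in the many-client limit established in Section 5. The cut-set bound $1/\min\{a_u,a_d\}$ accounts for each link separately. The first two rows use bitrates from the experiments of Egger et al. (2025).

| Uplink (bits/parameter) | Downlink (bits/parameter) | Cut-set bound | Global randomness | Private randomness |
|---|---|---|---|---|
| 1/32 | 1/32 | 23.6 | 56.7 | 556 |
| 1/32 | 10/32 | 23.6 | 28.1 | 67.1 |
| 1/4 | 1/4 | 3.41 | 7.08 | 11.7 |
| 1 | 1 | 1.33 | 1.78 | 1.78 |

## 5 Theoretical Results

**Communication Cost.** We first record the performance of Algorithm 1.

**Theorem 1.** *For all $n$, $d$ and $\beta$, Algorithm 1 has variance $\omega=1/f_\beta-1$. Its rates exceed $R_u$ and $R_d$ by at most $(2\log(1+dR_u)+c_0)/d$ and $(2\log(1+dR_d)+c_0)/d$, respectively.*

Our main result is the matching converse. For $n\ge2$, define
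$$\varepsilon_n=\left(\frac{4\log_2^2(16n)}{n-1}\right)^{1/4},\qquad F_n=\min\Big\{F+3\varepsilon_n\bar a,\ \big(1+5\varepsilon_n^{1/3}\big)F\Big\}.$$
The sequence $\varepsilon_n$ tends to zero, and depends neither on the dimension nor on the rates.

**Theorem 2.** *Let $n\ge2$, $d\ge1$ and $R_u,R_d>0$. Every scheme with rates $(R_u,R_d)$ and variance $\omega$ satisfies*
$$1+\omega\ \ge\ \frac{1-1/n}{F_n}.\tag{4}$$
*If the scheme has $k$ seeds, then also*
$$1+\omega\ \ge\ \frac{1-1/n}{k\,(a_ua_d+3\varepsilon_n\bar a)}.\tag{5}$$

Let $\omega_k(n)$ be the limit superior, as $d\to\infty$, of the least variance achievable with $k$ seeds at rates $(R_u,R_d)$.

**Corollary 1.** *As $n\to\infty$, the following hold.*

1. *With private randomness, $1+\omega_1(n)\to1/(a_ua_d)$.*
2. *With global randomness, $(1+\omega_\infty(n))F\to1$, uniformly over $R_u,R_d>0$.*
3. *For every $k$, all limit points of $(1+\omega_k(n))\min\{ka_ua_d,\,a_u,\,a_d\}$ lie in $[1,8]$.*
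4. *If $k=\infty$ and the unbiasedness requirement is dropped, the least normalized mean squared error tends to $1-F$.*

Global randomness therefore helps exactly when (3) fails. At equal low rates, part 3 gives a factor of order $\max\{1/(kR^2),1/R\}$. Up to the constant $8$, each global random bit halves this factor until $k$ reaches $1/R$. A short common seed thus captures the benefit of global randomness, and common codebooks are not needed for it. Because part 2 is uniform, it also covers the regime $R_d\approx nR_u$ in which indices can be relayed.

The converse rests on the following observation. If $x_i$ is standard Gaussian, then the federator's conditional mean of $x_i$ is subgaussian, whatever the encoder. After slight smoothing, a sum of many independent subgaussian vectors has almost the entropy of a Gaussian (Lemma 3). It is therefore almost as expensive to describe. The error is proportional to the trace of the covariance, so it shrinks with the uplink rate, and this is what makes part 2 uniform. The only freedom left to a scheme is to align the directions on which the two links spend their rates.

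**Convergence.** Consider the loss $\|\theta-\theta^\star\|^2$ with an unknown $\theta^\star\in[-1,1]^d$. In round $t\in[T]$, client $i$ receives a fresh sample $\xi_{i,t}\sim\mathcal N(\theta^\star,I)$. It sends one message, and the federator answers with one broadcast $W_t$.

We call an algorithm *synchronized* if the only state kept between rounds is $\Omega_0$ and the past broadcasts, as in BiCompFL-GR. Messages may depend arbitrarily on this state, on fresh private randomness, and on what the sender received in the current round. The output $\hat\theta$ is a function of the final state. Rates are averaged over the rounds and must hold for every $\theta^\star$.

**Theorem 3.** *For $n\ge2$, every synchronized algorithm with rates $(R_u,R_d)$ satisfies*
$$\sup_{\theta^\star}\mathbb E\|\hat\theta-\theta^\star\|^2\ \ge\ \frac{d}{nTF_n+\pi^2}.$$
*Stochastic gradient descent with step size $1/t$ and Algorithm 1 attains the risk $(1+o(1))\,d/(nTF)$ as $T\to\infty$, with the rates of Theorem 1 up to $o(1)$.*

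Without compression, the optimal risk is asymptotically $d/(nT)$. Hence $F$ is the fraction of the data that remains effective under bi-directional compression. The proofs are in Appendices A and B.

## 6 Related Work

Bi-directional compression is usually analyzed for abstract classes of compressors (Philippenko & Dieuleveut, 2020; Gruntkowska et al., 2023; Condat et al., 2026). Lower bounds in that setting, such as those of Huang et al. (2022), select an unfavorable compressor from the class. They do not limit what the best code of a given length can do. Philippenko & Dieuleveut (2021) reduce the effect of downlink noise by keeping an uncompressed model at the federator. Such private state lies outside the class of Theorem 3. Suresh et al. (2017) study mean estimation with only the uplink constrained. Our passage from one round to a statistical lower bound follows the Fisher information method of Barnes et al. (2020).

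The closest work is in source coding. Cuff et al. (2009) compare forwarding and recompression for the sum of two Gaussian sources in a cascade, and their inner and outer bounds differ. Krithivasan & Pradhan (2009) show that lattices can help to compute linear functions. Yang et al. (2017) treat Gaussian sums over trees, with bounds that meet as the distortion vanishes. They identify the entropy of the relay's conditional mean as the quantity to control, and we follow that route. They compare this mean with the true sum, which requires high rates. We compare it with a Gaussian of its own covariance, which works at every rate when there are many clients.

Wasserstein central limit theorems based on moments need the number of summands to grow with the dimension before the error per coordinate is small (Zhai, 2018; Fang et al., 2026). Bounds without this restriction are known under a Poincaré inequality (Courtade et al., 2019), which fails for the discrete vectors that a code produces. We therefore prove the estimate that we need. It uses the projection method of Johnson & Barron (2004), with Lemma 2 in place of the Poincaré inequality. The resampling step in that lemma is the one used by the proximal sampler (Lee et al., 2021).

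## 7 Conclusion

With many clients, it is optimal to reconstruct and re-encode on a common subset of coordinates. Independent encoders force the uplink and downlink variance factors to multiply, and a few shared bits bring the variance to the order imposed by the weaker link alone.

The results have three limits. First, $\varepsilon_n$ decays slowly, so the converse is uninformative for a handful of clients, where relaying can be better. The optimal finite-$n$ correction remains open. Second, a round consists of one uplink and one downlink transmission, and computation is unrestricted. Third, Theorem 3 concerns a quadratic model, and makes no claim about non-convex mask training.

## References

- Barnes, L. P., Han, Y., and Özgür, A. Lower bounds for learning distributions under communication constraints via Fisher information. *JMLR*, 2020.
- Condat, L., Maranjyan, A., and Richtárik, P. BiCoLoR: Communication-efficient optimization with bidirectional compression and local training. arXiv:2601.12400, 2026.
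- Courtade, T. A., Fathi, M., and Pananjady, A. Existence of Stein kernels under a spectral gap, and discrepancy bounds. *Ann. Inst. H. Poincaré Probab. Statist.*, 2019.
- Cuff, P., Su, H.-I., and El Gamal, A. Cascade multiterminal source coding. *ISIT*, 2009.
- Egger, M., Bitar, R., Wachter-Zeh, A., Weinberger, N., and Gündüz, D. BiCompFL: Stochastic federated learning with bi-directional compression. arXiv:2502.00206, 2025.
- Fang, X., Su, Z.-Y., Wang, J., and Wang, X. Sharp fourth-moment Wasserstein CLT bounds. arXiv:2610.35354, 2026.
- Gill, R. D. and Levit, B. Y. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- Gross, L. Logarithmic Sobolev inequalities. *Amer. J. Math.*, 1975.
- Gruntkowska, K., Tyurin, A., and Richtárik, P. EF21-P and friends. *ICML*, 2023.
- Guo, D., Shamai, S., and Verdú, S. Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inf. Theory*, 2005.
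- Harsha, P., Jain, R., McAllester, D., and Radhakrishnan, J. The communication complexity of correlation. *IEEE Trans. Inf. Theory*, 2010.
- Havasi, M., Peharz, R., and Hernández-Lobato, J. M. Minimal random code learning. *ICLR*, 2019.
- Huang, X., Chen, Y., Yin, W., and Yuan, K. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. *NeurIPS*, 2022.
- Isik, B., Pase, F., Gündüz, D., Koyejo, S., Weissman, T., and Zorzi, M. Adaptive compression in federated learning via side information. *AISTATS*, 2024.
- Johnson, O. and Barron, A. Fisher information inequalities and the central limit theorem. *Probab. Theory Relat. Fields*, 2004.
- Krithivasan, D. and Pradhan, S. S. Lattices for distributed source coding: Jointly Gaussian sources and reconstruction of a linear function. *IEEE Trans. Inf. Theory*, 2009.
- Lee, Y. T., Shen, R., and Tian, K. Structured logconcave sampling with a restricted Gaussian oracle. *COLT*, 2021.
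- Li, C. T. and El Gamal, A. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
- McMahan, B., Moore, E., Ramage, D., Hampson, S., and Agüera y Arcas, B. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.
- Philippenko, C. and Dieuleveut, A. Bidirectional compression in heterogeneous settings for distributed or federated learning with partial participation. arXiv:2006.14591, 2020.
- Philippenko, C. and Dieuleveut, A. Preserved central model for faster bidirectional compression in distributed settings. *NeurIPS*, 2021.
- Suresh, A. T., Yu, F. X., Kumar, S., and McMahan, H. B. Distributed mean estimation with limited communication. *ICML*, 2017.
- Xie, C., Zheng, S., Koyejo, S., Gupta, I., Li, M., and Lin, H. CSER: Communication-efficient SGD with error reset. *NeurIPS*, 2020.
- Yang, Y., Grover, P., and Kar, S. Rate distortion for lossy in-network linear function computation and consensus. *IEEE Trans. Inf. Theory*, 2017.
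- Zhai, A. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. *Probab. Theory Relat. Fields*, 2018.

## A Proofs and Intermediate Results

We call $V\in\mathbb R^d$ *subgaussian* if $\mathbb Ee^{\langle\theta,V\rangle}\le e^{\|\theta\|^2/2}$ for all $\theta$. Such a vector is centered. The letter $Z$ denotes standard Gaussian noise that is independent of the variables introduced before it.

Lemmas 1–3 bound the entropy of a sum of subgaussian vectors. Lemma 4 solves the rate allocation problem. Proposition 1 combines them, and the theorems follow.

**Lemma 1.** *Let $V$ be subgaussian, let $\tau=\mathbb E\|V\|^2$, and let $U$ be jointly distributed with $V$. Put $Y_s=\sqrt s\,V+Z$. Then*
$$\mathbb E\|\mathbb E[V|U]\|^2\le2I(V;U),\qquad I(V;Y_s)\le \frac{s\tau}2,\qquad I(U;Y_s)\le sI(V;U)+\frac{s^2\tau}4 .$$

*Proof.* The Donsker–Varadhan inequality gives
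$$\langle\theta,\mathbb E[V|U=u]\rangle\le \mathrm D_{\rm KL}(P_{V|U=u}\Vert P_V)+\|\theta\|^2/2 .$$
Taking $\theta=\mathbb E[V|U=u]$ and averaging over $u$ proves the first claim.

The I-MMSE identity (Guo et al., 2005), applied conditionally on $U$, reads
$$I(V;Y_s|U)=\frac12\int_0^s\big(\tau-\mathbb E\|\mathbb E[V|U,Y_t]\|^2\big)\,dt .$$
In particular $I(V;Y_s|U)\le s\tau/2$, and a constant $U$ gives the second claim. By the first claim,
$$\mathbb E\|\mathbb E[V|U,Y_t]\|^2\le2I(V;U,Y_t)\le2I(V;U)+t\tau .$$
Hence $I(V;Y_s|U)\ge s\tau/2-sI(V;U)-s^2\tau/4$. Since $U-V-Y_s$ is a Markov chain, $I(U;Y_s)=I(V;Y_s)-I(V;Y_s|U)$. The third claim follows. ∎

**Lemma 2.** *Let $V$ be subgaussian with $\tau=\mathbb E\|V\|^2$, and let $g(V)\in\mathbb R^d$ be square integrable. Put*
$$e(w)^2=\mathbb E\big\|g(V)-\mathbb E[g(V)\mid V+\sqrt w Z]\big\|^2 .$$
*Then $\mathbb E\langle g(V),V\rangle\le4\sqrt\tau\,\sum_{l\ge1}2^{-l}e(2^l)$.*

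*Proof.* Assume $\tau>0$. Build a Markov chain $V^0,Y^1,V^1,Y^2,\dots$ as follows. Set $V^0=V$ and $Y^l=V^{l-1}+2^{l/2}Z^l$. Draw $V^l$ from the conditional law of $V^{l-1}$ given $Y^l$, using fresh randomness. Every $V^l$ has the law of $V$.

Let $I_l=I(V^0;Y^l)$. Lemma 1 gives $I_1\le\tau/4$. For $l\ge2$, apply Lemma 1 to $V^{l-1}$ with $U=V^0$ and $s=2^{-l}$. Since $I(V^0;V^{l-1})\le I_{l-1}$,
$$I_l\le2^{-l}I_{l-1}+4^{-l}\tau/4 .$$
Thus $c_l=4^lI_l/\tau$ satisfies $c_1\le1$ and $c_l\le2^{2-l}c_{l-1}+1/4$, so $c_l\le2$ for all $l$. Put $b_l=\mathbb E[V^0|V^l]$. The first claim of Lemma 1 yields
$$\mathbb E\|b_l\|^2\le4^{1-l}\tau ,$$
and this also holds for $l=0$.

It follows that $\mathbb E\langle g(V^l),V^0\rangle=\mathbb E\langle g(V^l),b_l\rangle\to0$. We may therefore telescope:
$$\mathbb E\langle g(V),V\rangle=\sum_{l\ge1}\mathbb E\langle g(V^{l-1})-g(V^l),V^0\rangle .$$
In the $l$-th term, the Markov property lets us replace $V^0$ by $b_{l-1}$, and then $g(V^l)$ by $\mathbb E[g(V^{l-1})|Y^l]$. By Cauchy–Schwarz, the term is at most $e(2^l)\cdot2^{2-l}\sqrt\tau$. ∎

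**Lemma 3.** *Let $V_1,\dots,V_m$ be independent and subgaussian, let $\Sigma=\frac1m\sum_i\operatorname{Cov}(V_i)$, and let $0<\sigma\le1$. Then*
$$h\Big(\frac1{\sqrt m}\sum_iV_i+\sigma Z\Big)\ \ge\ \frac12\log\det\big(2\pi e(\Sigma+\sigma^2I)\big)-\frac{2\log_2^2(16m)}{m\sigma^6}\operatorname{tr}\Sigma .$$

*Proof.* The entropy deficit relative to a Gaussian of the same covariance is invariant under scaling. We therefore work with
$$A=\sum_iV_i,\qquad u=m\sigma^2\le m,\qquad Y=A+\sqrt uZ,\qquad K=\operatorname{Cov}(Y).$$

*Step 1: the nonlinear part of the score.* The score of $Y$ is $\rho=-\mathbb E[Z|Y]/\sqrt u$. Put $J=\mathbb E\rho\rho^\top$. The formula for $\rho$ gives
$$\mathbb E\rho=0,\qquad J\preceq I/u,\qquad \mathbb E\rho Y^\top=-I,\qquad \mathbb E\rho Z^\top=-\sqrt uJ .$$
By the Cramér–Rao inequality, $N=J^{1/2}KJ^{1/2}-I\succeq0$. Put $\delta=\operatorname{tr}N$. The Gaussian logarithmic Sobolev inequality (Gross, 1975), applied to $K^{-1/2}Y$, bounds the entropy deficit by $\delta/2$.

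Let $r=\rho+JY$. The identities above imply
$$\mathbb Er=0,\qquad \mathbb ErZ^\top=0,\qquad \mathbb E\langle r,A\rangle=\delta,\qquad \mathbb E\|r\|^2=\operatorname{tr}(JN)\le\delta/u .\tag{6}$$

*Step 2: projections onto single summands.* Put $g_i(V_i)=\mathbb E[r|V_i]$, and let $e_i(w)$ be the error in Lemma 2 for $g_i$ and $V_i$. We claim that, for $w\ge1$,
$$\sum_ie_i(w)^2\le\min\{1,\,mw^2/u^2\}\;\mathbb E\|r\|^2 .\tag{7}$$
Centered functions of different $V_i$ are orthogonal. Every centered square-integrable $\phi$ therefore satisfies
$$\sum_i\mathbb E\|\mathbb E[\phi|V_i]\|^2\le\mathbb E\|\phi\|^2 .\tag{8}$$
Since $e_i(w)^2\le\mathbb E\|g_i\|^2$, this proves (7) with the factor $1$.

For the other factor we may assume $\lambda=w/u\le1$. Write $Z=\sqrt\lambda Z'+\sqrt{1-\lambda}Z''$ with independent standard Gaussians $Z',Z''$. Because $r$ is a function of $Y$, the vector $\mathbb E[r|V_i,Z']$ is a function of $V_i+\sqrt wZ'$. It is thus a valid estimator of $g_i(V_i)$ in the definition of $e_i(w)$.

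Expand $r=\sum_\alpha c_\alpha(A)H_\alpha(Z)$ in orthonormal Hermite polynomials. We have $\mathbb E[H_\alpha(Z)|Z']=\lambda^{|\alpha|/2}H_\alpha(Z')$, and the term $\alpha=0$ of the estimator equals $g_i(V_i)$. Hence
$$e_i(w)^2\le\sum_{|\alpha|\ge1}\lambda^{|\alpha|}\,\mathbb E\|\mathbb E[c_\alpha|V_i]\|^2 .$$
For $|\alpha|=1$, the coefficient $c_\alpha$ is centered by (6). By (8), $\sum_i\mathbb E\|\mathbb E[c_\alpha|V_i]\|^2\le\mathbb E\|c_\alpha\|^2$. For $|\alpha|\ge2$, the same sum is at most $m\,\mathbb E\|c_\alpha\|^2$. Therefore
$$\sum_ie_i(w)^2\le\max\{\lambda,m\lambda^2\}\,\mathbb E\|r\|^2 .$$
Since $m\lambda\ge1$, this proves (7).

*Step 3: summing over scales.* By (6), $\delta=\sum_i\mathbb E\langle g_i(V_i),V_i\rangle$. Apply Lemma 2 to each term, then Cauchy–Schwarz over $i$, then (7) and (6):
$$\delta\le4\sqrt{m\operatorname{tr}\Sigma}\,\sqrt{\delta/u}\,\sum_{l\ge1}\min\{2^{-l},\sqrt m/u\}.$$
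Let $L=\lceil\frac12\log_2m\rceil$, so that $2^{-L}\le m^{-1/2}\le\sqrt m/u$. The last sum is at most
$$(L+1)\sqrt m/u\le\tfrac12\log_2(16m)\sqrt m/u .$$
Hence $\delta\le4\log_2^2(16m)\,m^2\operatorname{tr}\Sigma/u^3$. Substituting $u=m\sigma^2$ completes the proof. ∎

**Lemma 4.** *If $x,y\ge0$ are random variables with $\mathbb Ex\le R_u$ and $\mathbb Ey\le R_d$, then $\mathbb E[a(x)a(y)]\le F(R_u,R_d)$.*

*Proof.* Let $\varphi(x,y)=a(x)a(y)$. Let $\beta$ attain the maximum defining $F$, and put
$$z=(R_u,R_d)/\beta,\qquad q=\nabla\varphi(z),\qquad \psi(\cdot)=\varphi(\cdot)-\langle q,\cdot\rangle .$$
The derivative of $f_\beta$ at this $\beta$ equals $\psi(z)$. Thus $\psi(z)\ge0$ and $(1-\beta)\psi(z)=0$.

We show that $z$ maximizes $\psi$ on the quadrant. Write $s=a(z_1)$ and $t=a(z_2)$, so that $q=(2(1-s)t,\,2s(1-t))$. Since $2z_1\ge s$ and $2z_2\ge t$,
$$0\le\psi(z)\le st(s+t-1).$$
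Hence $s+t\ge1$.

The function $\psi$ is nonpositive on the axes and tends to $-\infty$ at infinity. If its maximum exceeded $\psi(z)$, it would be attained at another interior critical point. The values $(s',t')$ of $a$ at a critical point satisfy
$$(1-s')t'=(1-s)t,\qquad s'(1-t')=s(1-t).$$
Subtracting gives $t'-s'=t-s$, which leaves a quadratic equation. Its solutions are $(s,t)$ and $(1-t,1-s)$. The Hessian determinant of $\psi$ is $16(1-s')(1-t')(s'+t'-1)$. At the second solution it is negative, unless the two solutions coincide. So no other critical point is a maximum, and $\psi\le\psi(z)$.

Since $q$ has positive entries,
$$\mathbb E\varphi(x,y)\le\psi(z)+\beta\langle q,z\rangle=\beta\varphi(z)+(1-\beta)\psi(z)=F .\qquad∎$$

**Proposition 1.** *Let $n\ge2$ and $m\in\{n-1,n\}$. Suppose that, conditionally on a random variable $\Omega$:*

- *the pairs $(X_i,M_i)$, $i\in[m]$, are independent, with $X_i\sim\mathcal N(0,I_d)$;*
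- *$U$ is independent of $(X_i)_i$ given $M=(M_i)_i$.*

*Assume $I(X_i;M_i|\Omega)\le dR_u$ for all $i$, and $I(M;U|\Omega)\le dR_d$. Put $S=m^{-1/2}\sum_iX_i$ and $\bar B=\operatorname{Cov}(\mathbb E[S|U,\Omega])$. Then*
$$\operatorname{tr}\bar B\le dF_n .\tag{9}$$
*If $\Omega$ is uniform on $k$ values, then also*
$$\big(\operatorname{tr}\bar B^{1/2}\big)^2\le d^2k\,(a_ua_d+3\varepsilon_n\bar a).\tag{10}$$

*Proof.* Write $\varepsilon=\varepsilon_n$. For $0\preceq G\prec I$, put $\mathcal R(G)=-\frac1{2d}\log\det(I-G)$. This function is convex. If $G$ has eigenvalues $a(r_1),\dots,a(r_d)$, then $\mathcal R(G)$ is the average of the $r_j$. Concavity of $a$ therefore gives, for random $G$,
$$\mathbb E\operatorname{tr}G\le d\,a(\mathbb E\mathcal R(G)).\tag{11}$$
Below, covariances, entropies and informations are computed for a fixed value of $\Omega$. Expectations of these quantities are taken over $\Omega$.

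*Step 1: each link separately.* The vectors $V_i=\mathbb E[X_i|M_i]$ are independent, and subgaussian by Jensen's inequality. The Gaussian maximum entropy bound gives
$$h(X_i|M_i)\le\tfrac12\log\det\big(2\pi e(I-\operatorname{Cov}V_i)\big),$$
so $d\,\mathcal R(\operatorname{Cov}V_i)\le I(X_i;M_i)$. For $\Sigma=\frac1m\sum_i\operatorname{Cov}V_i$, convexity and (11) yield
$$\mathbb E\mathcal R(\Sigma)\le R_u,\qquad \mathbb E\operatorname{tr}\Sigma\le da_u .\tag{12}$$

Let $B=\operatorname{Cov}(\mathbb E[S|U])$, so that $\bar B=\mathbb EB$. By the Markov assumption,
$$\mathbb E[S|U]=\mathbb E\Big[m^{-1/2}\sum_iV_i\,\Big|\,U\Big],$$
and hence $B\preceq\Sigma$. The maximum entropy bound also gives $d\,\mathcal R(B)\le I(S;U)\le I(M;U)$. We obtain the cut-set bound
$$\operatorname{tr}\bar B\le d\min\{a_u,a_d\}.\tag{13}$$

*Step 2: both links together.* Assume for now that $\varepsilon\le1$. Put
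$$Y=m^{-1/2}\sum_iV_i+\sqrt\varepsilon Z,\qquad C=\Sigma+\varepsilon I,\qquad G=C^{-1/2}BC^{-1/2}\prec I .$$
Lemma 3 with $\sigma^2=\varepsilon$ and the definition of $\varepsilon_n$ give
$$h(Y)\ge\tfrac12\log\det(2\pi eC)-\tfrac\varepsilon2\operatorname{tr}\Sigma .$$
Since $\mathbb E[Y|U]=\mathbb E[S|U]$, we also have $h(Y|U)\le\frac12\log\det(2\pi e(C-B))$. Subtracting,
$$I(M;U)\ \ge\ I(Y;U)\ \ge\ d\,\mathcal R(G)-\tfrac\varepsilon2\operatorname{tr}\Sigma .$$
Average over $\Omega$, and use (11), (12) and the fact that $a$ is $2$-Lipschitz:
$$\mathbb E\mathcal R(G)\le R_d+\varepsilon a_u/2,\qquad \mathbb E\operatorname{tr}G\le d(a_d+\varepsilon a_u).\tag{14}$$

*Step 3: proof of (9).* We have $\operatorname{tr}B=\operatorname{tr}(\Sigma G)+\varepsilon\operatorname{tr}G$. By von Neumann's trace inequality, $\operatorname{tr}(\Sigma G)\le\sum_ja(x_j)a(y_j)$, where $a(x_j)$ and $a(y_j)$ are the eigenvalues of $\Sigma$ and $G$ in decreasing order. Apply Lemma 4 with $j$ uniform on $[d]$ and $\Omega$ random. By (12) and (14),
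$$\operatorname{tr}\bar B/d\le F(R_u,R_d+\varepsilon a_u/2)+\varepsilon(a_d+\varepsilon a_u).$$
Each $f_\beta$, and hence $F$, is $2$-Lipschitz in $R_d$. Therefore
$$\operatorname{tr}\bar B\le d(F+3\varepsilon\bar a).\tag{15}$$
For $\varepsilon>1$, (15) follows from (13).

Now let $\kappa=\bar a/\min\{a_u,a_d\}\ge1$. Taking $\beta=\sqrt{a_ua_d}$ in (2) shows that
$$\min\{a_u,a_d\}\le(1+\kappa^{-1/2})^2F\le(1+3\kappa^{-1/2})F .$$
In particular $\bar a\le4\kappa F$. Combining (13) and (15),
$$\frac{\operatorname{tr}\bar B}{dF}\le1+\min\{3\kappa^{-1/2},12\varepsilon\kappa\}\le1+(108\varepsilon)^{1/3}\le1+5\varepsilon^{1/3},$$
where we used $\min\{p,q\}\le(p^2q)^{1/3}$. This proves (9).

*Step 4: proof of (10).* For $\varepsilon>1$, use $(\operatorname{tr}\bar B^{1/2})^2\le d\operatorname{tr}\bar B$ and (13). Otherwise, index $C$ and $G$ by the $k$ values of $\Omega$. Then $k\bar B=PP^\top$, where
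$$P=\big[C_1^{1/2},\dots,C_k^{1/2}\big]\operatorname{diag}\big(G_1^{1/2},\dots,G_k^{1/2}\big).$$
The trace norm of a product is at most the product of the Frobenius norms. With (12) and (14), this gives
$$k\big(\operatorname{tr}\bar B^{1/2}\big)^2\le\Big(\sum_j\operatorname{tr}C_j\Big)\Big(\sum_j\operatorname{tr}G_j\Big)\le k^2d^2(a_u+\varepsilon)(a_d+\varepsilon a_u).$$
Finally, $(a_u+\varepsilon)(a_d+\varepsilon a_u)\le a_ua_d+3\varepsilon\bar a$. ∎

**Proof of Theorem 1.** For $x\in\mathbb R^{\mathcal K}$,
$$\mathrm D_{\rm KL}\big(\mathcal N(x,vI)\,\Vert\,\mathcal N(0,(1+v)I)\big)=\frac{|\mathcal K|}2\log\Big(1+\frac1v\Big)+\frac{\|x\|^2-|\mathcal K|}{2(1+v)} .\tag{16}$$
We have $\mathbb E|\mathcal K|=\beta d$. For admissible updates, $\mathbb E\|x_{i,\mathcal K}\|^2\le\beta d$ and $\mathbb E\|s\|^2\le\beta d$. The expected divergences are thus at most $dR_u$ and $dR_d$. The rates follow from (1) and Jensen's inequality.

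On $\mathcal K$, the vector $\beta\hat x_j$ equals $\bar x$ plus independent centered noise. Its variance per coordinate is
$$\frac{(1+v_u)(1+v_d)-1}{n}=\frac{\beta/f_\beta-1}{n}.$$
Hence $\hat x_j$ is unbiased, and for arbitrary updates
$$\mathbb E\|\hat x_j-\bar x\|^2=\Big(\frac1\beta-1\Big)\mathbb E\|\bar x\|^2+\frac dn\Big(\frac1{f_\beta}-\frac1\beta\Big).\tag{17}$$
For admissible updates, this is at most $(1/f_\beta-1)d/n$. ∎

**Proof of Theorem 2.** Run the scheme on independent standard Gaussian updates $X_1,\dots,X_n$, which are admissible. Consider client $n$, and let $W$ be its downlink message. We apply Proposition 1 with $m=n-1$ and
$$\Omega=\Omega_0,\qquad M_i=(\text{uplink message of client } i,\ \Omega_i),\qquad U=(W,\Omega_n,X_n).$$
The independence assumptions hold by the definition of a scheme. The entropy of a prefix-free message is at most its expected length, so $I(X_i;M_i|\Omega_0)\le dR_u$. Since $(\Omega_n,X_n)$ is independent of $(M,\Omega_0)$,
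$$I(M;U|\Omega_0)\le H(W|\Omega_0,\Omega_n)\le dR_d .$$

Put $\hat S=(n\hat x_n-X_n)/\sqrt m$, a function of $(U,\Omega_0)$. Then $\hat S-S=n(\hat x_n-\bar x)/\sqrt m$. Unbiasedness gives
$$\mathbb E\hat SS^\top=I,\qquad \mathbb E\|\hat S\|^2\le d+\frac{n\omega d}{m}\le\frac{d(1+\omega)}{1-1/n}.$$
Let $\mu=\mathbb E[S|U,\Omega_0]$. Then $\mathbb E\hat S\mu^\top=I$, so $\bar B=\mathbb E\mu\mu^\top$ is invertible. Moreover,
$$0\le\mathbb E\|\hat S-\bar B^{-1}\mu\|^2=\mathbb E\|\hat S\|^2-\operatorname{tr}\bar B^{-1}.$$
Jensen's inequality for the eigenvalues of $\bar B$ gives
$$\operatorname{tr}\bar B^{-1}\ge\frac{d^2}{\operatorname{tr}\bar B},\qquad \operatorname{tr}\bar B^{-1}\ge\frac{d^3}{(\operatorname{tr}\bar B^{1/2})^2}.$$
Now (4) follows from (9), and (5) follows from (10). ∎

**Proof of Corollary 1.** The rate overhead in Theorem 1 vanishes as $d\to\infty$, and $f_\beta$ is continuous in the rates. Hence $1+\omega_k(n)\le1/f_\beta$ for every $\beta$ available with $k$ seeds. Parts 1 and 2 now follow from (5) and (4).

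For part 3, the lower bound follows from (4), (5) and $F\le\min\{a_u,a_d\}$. For the upper bound, take $\beta=\lceil k\bar a\rceil/k$, so that $\bar a\le\beta\le2\max\{\bar a,1/k\}$. By (2),
$$f_\beta\ge\frac{a_ua_d}{4\beta}\ge\frac18\min\{ka_ua_d,\,a_u,\,a_d\}.$$

For part 4, Proposition 1 does not use unbiasedness. In the notation of the previous proof, every estimator satisfies $\mathbb E\|\hat S-S\|^2\ge d-\operatorname{tr}\bar B$. The normalized error is therefore at least $(1-1/n)(1-F_n)$. Conversely, multiply the output of Algorithm 1, with the best $\beta$, by $F$. The normalized error is then at most $F^2(1/F-1)+(1-F)^2=1-F$. ∎

## B Convergence Analysis

**Proof of Theorem 3.** *Lower bound.* Fix $\theta^\star$. Let $\mathcal H_t=(\Omega_0,W_1,\dots,W_t)$, and put
$$S_t=n^{-1/2}\sum_i(\xi_{i,t}-\theta^\star),\qquad \mu_t=\mathbb E[S_t|\mathcal H_t].$$
The state $\mathcal H_T$ is obtained from the Gaussian samples through a channel that does not depend on $\theta^\star$. Its likelihood is therefore smooth in $\theta^\star$, with score $\sqrt n\sum_t\mathbb E[S_t|\mathcal H_T]$.

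In a synchronized algorithm, later broadcasts are independent of the samples of round $t$ given $\mathcal H_t$. The score thus equals $\sqrt n\sum_t\mu_t$. Since $\mathbb E[\mu_t|\mathcal H_{t-1}]=0$, the Fisher information matrix $\mathcal I(\theta^\star)$ of $\mathcal H_T$ satisfies
$$\operatorname{tr}\mathcal I(\theta^\star)=n\sum_t\mathbb E\|\mu_t\|^2 .$$

Draw $t$ uniformly from $[T]$, and apply Proposition 1 with $m=n$ and
$$\Omega=(t,\mathcal H_{t-1}),\qquad X_i=\xi_{i,t}-\theta^\star,\qquad U=W_t .$$
Here $M_i$ consists of the message and the fresh private randomness of client $i$ in round $t$. The information constraints are the time-averaged rate constraints. By (9), $\operatorname{tr}\mathcal I(\theta^\star)\le nTdF_n$.

The van Trees inequality (Gill & Levit, 1995) bounds the Bayes risk from below by
$$\frac{d^2}{\mathbb E\operatorname{tr}\mathcal I(\theta^\star)+\operatorname{tr}\mathcal I_0},$$
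where $\mathcal I_0$ is the Fisher information of a smooth prior that vanishes on the boundary of the cube. The prior $\prod_j\cos^2(\pi\theta_j/2)$ has $\operatorname{tr}\mathcal I_0=\pi^2d$. This proves the lower bound.

*Upper bound.* Start from $\theta_1=0$. In round $t$, apply Algorithm 1, with the best $\beta$ and a common broadcast, to the updates $x_i=\theta_t-\xi_{i,t}$. Set $\theta_{t+1}=\theta_t-\hat x/t$. This algorithm is synchronized.

Let $q_t=\mathbb E\|\theta_t-\theta^\star\|^2$, so that $\mathbb E\|\bar x\|^2=q_t+d/n$. Unbiasedness and (17) give
$$t^2q_{t+1}=(t-1)^2q_t+(1/\beta-1)\,q_t+\frac d{nF}.$$
The product $\prod_{t\ge2}\big(1+(1/\beta-1)/(t-1)^2\big)$ is finite, so $q_t=O(1/t)$, uniformly in $\theta^\star$. Summing the recursion gives
$$T^2q_{T+1}=\frac{Td}{nF}+O(\log T).$$
By (16), the expected divergences in round $t$ exceed $dR_u$ and $dR_d$ by at most $nq_t/2$. The average of this excess over the rounds tends to zero, which gives the stated rates. ∎
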